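# Strategyproof Runoffs under Correlated Beliefs: The One-Third Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Li, and Procaccia showed that plurality is strategyproof for Bayesian voters whose beliefs come from the *Mallows*, *Plackett-Luce*, or *Thurstone-Mosteller* model. They left open whether another reasonable rule can match this while meeting further desiderata. We show that one can. The *one-third runoff* holds a majority vote between two candidates if each has more than a third of the first-place votes, and otherwise uses plurality. It is monotone and elects every Condorcet winner with more than a third of the first-place votes, where plurality needs a half. We prove that, for any number of voters and candidates, it is strategyproof in expectation under the beliefs induced by a class of *regular* noise models containing the three above. For this class, one third is optimal: with a large number $n$ of voters, no Pareto efficient rule with the same incentive guarantee, even a randomized one, lowers the threshold to $n/3-C\sqrt n$, where $C$ is an absolute constant. For every odd $n\ge3$, a single Thurstone-Mosteller belief already excludes all Pareto efficient Condorcet-consistent rules.

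## 1 Introduction

By the *Gibbard-Satterthwaite Theorem* [4, 14], any reasonable rule for choosing among three or more candidates sometimes rewards a voter for lying. The voter in that theorem knows all other ballots. For an uncertain voter, the natural requirement is that the rule be *ordinally Bayesian incentive compatible (OBIC)*: honesty should maximize her expected utility, whichever utilities underlie her ranking. Majumdar and Sen [11] proved that this relaxation does not help for generic independent beliefs.

Halpern, Li, and Procaccia [6] found that it does help when a voter regards the ballots as noisy readings of a common ground truth. Under the standard noise models, plurality is OBIC. This holds whether the voter is *confident* that her own ranking is the ground truth or is *unconfident* and treats it as one more reading. They also proved that, with three candidates and many voters, every other positional scoring rule fails under a wide range of Mallows beliefs, and they found failures of Copeland and maximin by computation.

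But plurality has a well-known defect. Suppose 45 voters have the ranking $b\succ a\succ c$, 43 have $a\succ b\succ c$, and 12 have $c\succ a\succ b$. Then $a$ is the *Condorcet winner*, beating each rival head to head, yet the spoiler $c$ hands the election to $b$. Is this the price of honest voting? Halpern et al. left open whether some other reasonable rule has equally good incentives and better properties. We answer this question, and we determine how much first-place support a Condorcet winner needs before an incentive compatible rule can promise to elect it.

**Our contributions.** We study the *one-third runoff*: if two candidates each have more than $n/3$ first-place votes, a majority vote decides between them, and otherwise the plurality winner is elected. This rule is monotone. It elects a Condorcet winner whenever plurality does, and whenever that candidate has more than $n/3$ first-place votes. We define *regular* noise models by two simple inequalities, and show that all Mallows, Plackett-Luce, and Thurstone-Mosteller models are regular. Our main positive result is that the one-third runoff is OBIC under the confident and unconfident beliefs of every regular model, for any number of voters and candidates (Theorem 1).

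Next, we prove a matching impossibility. For large $n$, a Pareto efficient rule that is OBIC under the confident beliefs of all regular models cannot promise to elect Condorcet winners with $n/3-C\sqrt n$ first-place votes (Theorem 2). The rule may be randomized, and need not be anonymous, neutral, or monotone. With three candidates, Pareto efficiency is not needed either.

Finally, we examine the role of our assumptions. For every odd $n\geq 3$, one confident Thurstone-Mosteller belief defeats all Pareto efficient Condorcet-consistent rules (Theorem 3). The ordinary top-two runoff also fails under a belief of this kind (Proposition 2). And on the wider class of *top-choice correlated* beliefs from [6], a unanimous OBIC rule can use only first choices (Theorem 4). The best achievable threshold is therefore one half for that class and one third for ours.

**Related work.** The closest work is [6]. We adopt its model, extend its pairing argument for plurality, and use the same manipulation in Theorems 2 and 3, namely demoting one's second choice. Earlier, Bhargava et al. [1] studied OBIC under a different notion of positive correlation. Leung et al. [10] and Núñez and Pivato [13] obtain honest voting in large electorates by randomly perturbing a given rule. The one-third runoff uses randomness only to break ties, and it works at every electorate size.

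The rule itself has precedents. With three candidates and away from ties, it is Craig Carey's "improved first past the post," which eliminates candidates with below-average plurality scores; see [12, 7]. Also with three candidates, a Condorcet winner with more than $n/3$ first-place votes is a *super Condorcet winner* in the sense of Durand [3]. Durand, and Karabekyan and Karpov [7], use such quotas to study manipulation by fully informed coalitions. Our contribution is the Bayesian incentive guarantee and its optimality.

Condorcet consistency is known to conflict with incentives under full information. Woodall [15] showed that it is incompatible with making a candidate's chances independent of the preferences listed below that candidate. Lederer [9] gives impossibilities for randomized rules even when a single utility function is considered. These results do not apply here, because our voters average over the other ballots.

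## 2 Model

**Profiles and rules.** There are $n$ voters and a set $\mathcal A$ of $m\ge3$ candidates. Let $\mathcal L$ be the set of rankings. We abbreviate $a\succ b\succ c$ to $abc$, and write $\sigma^{xy}$ for the ranking $\sigma$ with $x$ and $y$ exchanged. For a profile $\boldsymbol\sigma\in\mathcal L^n$, let $\mathrm{PLU}_x(\boldsymbol\sigma)$ count the voters ranking $x$ first, let $N_{xy}(\boldsymbol\sigma)$ count those ranking $x$ above $y$, and let $M_{xy}=N_{xy}-N_{yx}$. Candidate $x$ *beats* $y$ if $M_{xy}>0$, and is a *Condorcet winner* if it beats all others.

A *voting rule* $f$ maps each profile to a distribution over candidates, with $f_x(\boldsymbol\sigma)$ the probability of $x$. We say that it *elects* $x$ if this probability is one. A rule is

- *Condorcet-consistent* if it elects the Condorcet winner whenever there is one;
- *unanimous* if it elects any candidate ranked first by everyone;
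- *Pareto efficient* if $f_x=0$ whenever some candidate is above $x$ on every ballot;
- *monotone* if raising $x$ on a ballot never decreases $f_x$.

A candidate *qualifies* if it has more than $n/3$ first-place votes, so at most two qualify. If two do, the *one-third runoff* chooses the majority winner between them. Otherwise, it chooses a candidate with the most first-place votes. All ties are broken uniformly at random.

**Beliefs.** A *belief* of voter $i$ specifies, for each of her possible rankings $\hat\sigma_i$, a distribution $\mathbb P[\cdot\mid\hat\sigma_i]$ over the other ballots $\boldsymbol\sigma_{-i}$. Given a belief for each voter, $f$ is *OBIC* if
$$\mathbb E[u(f(\boldsymbol\sigma_{-i},\hat\sigma_i))\mid\hat\sigma_i]\ \ge\ \mathbb E[u(f(\boldsymbol\sigma_{-i},\sigma_i'))\mid\hat\sigma_i]$$
for all $i$, $\hat\sigma_i$, $\sigma_i'$, and all utility functions $u$ that order the candidates as $\hat\sigma_i$ does. Equivalently, for every $k$, honesty maximizes the probability that one of the voter's top $k$ candidates wins. When we name a single belief, all voters hold it.

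A *noise model* assigns to each *ground truth* $\tau\in\mathcal L$ a distribution $p_\tau$ over $\mathcal L$, with $p_{\pi\tau}(\pi\sigma)=p_\tau(\sigma)$ for every renaming $\pi$ of the candidates. The three standard examples are as follows.

- *Mallows:* $p_\tau(\sigma)\propto\varphi^{d(\sigma,\tau)}$, where $\varphi\in(0,1]$ and $d$ counts the pairs on which two rankings disagree.
- *Plackett-Luce:* the candidates have positive weights $w_x$ that decrease along $\tau$. The ranking is filled from the top, each time choosing a remaining candidate with probability proportional to its weight.
- *Thurstone-Mosteller:* the candidates have means $\mu_x$ that decrease along $\tau$, and are sorted by independent values $X_x\sim\mathcal N(\mu_x,1)$.

As in [6], a noise model induces two beliefs. Under the *confident* belief, the other ballots are i.i.d. from $p_{\hat\sigma_i}$. Under the *unconfident* belief, $\tau$ is uniform and all $n$ ballots are i.i.d. from $p_\tau$. In both cases the other ballots are i.i.d. from $p_\tau$ given $\tau$. The posterior $\mathbb P[\tau\mid\hat\sigma_i]$ is $\mathbf 1[\tau=\hat\sigma_i]$ in the first case and $p_\tau(\hat\sigma_i)$ in the second.

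## 3 The One-Third Runoff Is OBIC

We first record what the rule gains over plurality.

**Proposition 1.** *The one-third runoff is anonymous, neutral, Pareto efficient, and monotone. It elects every Condorcet winner with more than $n/3$ first-place votes. On every profile, it gives a Condorcet winner at least the probability that plurality does.*

*Proof.* The rule treats voters and candidates symmetrically, and its winner is always some voter's first choice. A qualifying Condorcet winner either wins the runoff or, as the only qualifier, is the unique plurality winner. If there is a runoff, then every plurality winner qualifies, which gives the last claim.

For monotonicity, raise on one ballot a candidate $x$ that has positive probability. If $x$ was in a runoff, it now faces the same opponent with no less support, or is the only qualifier. Otherwise $x$ was a plurality winner and no other candidate qualified. Then the scores are unchanged, or $x$ now wins outright. $\square$

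We now define our class of models. A noise model is *regular* if, whenever $x\succ_\tau y$, the following hold.

- **(R1)** $p_\tau(\sigma)\ge p_\tau(\sigma^{xy})$ for every $\sigma$ with $x\succ_\sigma y$.
- **(R2)** $p_\tau(x\succ z\mid y\text{ is first})\ge p_\tau(y\succ z\mid x\text{ is first})$ for every $z\ne x,y$, provided both conditioning events have positive probability.

Condition (R1) is the classical property of *complete consensus* [2]. Condition (R2) says that, against any third candidate, the better of two candidates attracts the other's supporters at least as readily as the reverse.

**Lemma 1.** *All Mallows, Plackett-Luce, and Thurstone-Mosteller models are regular.*

Our analysis uses just one consequence of regularity. For a vector $\mathbf r$ of plurality scores, let $\mathbf r^{ab}$ be $\mathbf r$ with its $a$ and $b$ entries exchanged. Call a belief *runoff correlated* if, for every $\hat\sigma_i$ with top choice $a$, all distinct $b,c\ne a$, every $\mathbf r$ with $r_a\ge r_b$, and every integer $t$,
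$$\mathbb P[\mathrm{PLU}(\boldsymbol\sigma_{-i})=\mathbf r,\ N_{ac}(\boldsymbol\sigma_{-i})\ge t\mid\hat\sigma_i]\ \ge\ \mathbb P[\mathrm{PLU}(\boldsymbol\sigma_{-i})=\mathbf r^{ab},\ N_{bc}(\boldsymbol\sigma_{-i})\ge t\mid\hat\sigma_i].\tag{1}$$
Requiring (1) only for $t=0$ gives the *top-choice correlated* beliefs of [6].

**Lemma 2.** *The confident and unconfident beliefs of a regular noise model are runoff correlated.*

Lemmas 1 and 2 are proved in Appendices A and B.

**Lemma 3.** *Under any runoff correlated beliefs, the one-third runoff is OBIC.*

*Proof.* Fix a voter $i$, her ranking $\hat\sigma_i$ with top choice $a$, and a utility function $u$. All probabilities are conditional on $\hat\sigma_i$. Let $U_x(\boldsymbol\sigma_{-i})$ be her expected utility if her first-place vote goes to $x$ and, in any runoff, her vote goes to the finalist she truly prefers. Honesty yields $U_a$, and a report with $b$ on top yields at most $U_b$. It therefore suffices to show that $\mathbb E[U_a-U_b]\ge0$ for each $b\ne a$.

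Let $q=\lfloor n/3\rfloor$ and $\mathbf r=\mathrm{PLU}(\boldsymbol\sigma_{-i})$. Let $Q=\{x:r_x>q\}$ be the set of candidates that qualify without her vote. We show that each value of $Q$ contributes a nonnegative amount to the expectation.

**Case 1: $|Q|=2$.** The finalists are already determined, so $U_a=U_b$.

**Case 2: $Q=\{a\}$ or $Q=\{b\}$.** If $Q=\{a\}$, then $U_a=u(a)\ge U_b$. If $Q=\{b\}$, then $U_b=u(b)$, while a vote for $a$ leads to a winner in $\{a,b\}$. Again $U_a\ge U_b$.

**Case 3: $Q=\emptyset$.** There is no runoff, and we pair score vectors as in [6]. Here $U_a-U_b$ is a function $\Delta(\mathbf r)$ of the scores.

We claim that $\Delta(\mathbf r)\ge0$ when $r_a\ge r_b$. Let $h$ be the highest score outside $\{a,b\}$, and let $H$ be the set of candidates outside $\{a,b\}$ that attain it. If $r_a\ge h$, a vote for $a$ elects $a$. If $r_a<h-1$, the winners are $H$ after either vote. If $r_a=h-1$, the winners are $H\cup\{a\}$ after a vote for $a$, and $H$ or $H\cup\{b\}$ after a vote for $b$. Since $a$ has the highest utility, the claim follows.

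Next, let $D(\mathbf s)$ be the probability that $a$ wins minus the probability that $b$ wins under plurality with scores $\mathbf s$. By symmetry,
$$\Delta(\mathbf r)+\Delta(\mathbf r^{ab})=(u(a)-u(b))\big(D(\mathbf r+\mathbf e_a)-D(\mathbf r+\mathbf e_b)\big)\ge0,$$
where $\mathbf e_x$ is the unit vector of $x$. Vectors with $r_a=r_b$ contribute a nonnegative amount by the claim. For $r_a>r_b$, the pair $\mathbf r,\mathbf r^{ab}$ contributes
$$\big(\mathbb P[\mathbf r]-\mathbb P[\mathbf r^{ab}]\big)\Delta(\mathbf r)+\mathbb P[\mathbf r^{ab}]\big(\Delta(\mathbf r)+\Delta(\mathbf r^{ab})\big),$$
which is nonnegative by (1) with $t=0$.

**Case 4: $Q=\{c\}$ with $c\ne a,b$.** A vote for $x\in\{a,b\}$ triggers a runoff between $x$ and $c$ if $r_x=q$, and otherwise $c$ wins outright. If $u(b)<u(c)$, then $U_b\le u(c)\le U_a$. Otherwise, for both $x\in\{a,b\}$,
$$U_x=u(c)+(u(x)-u(c))\,\mathbf 1[r_x=q]\,\psi(N_{xc}(\boldsymbol\sigma_{-i})),$$
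where $\psi(t)=\mathbf 1[t+1>n/2]+\frac12\mathbf 1[t+1=n/2]$.

Every score vector with $Q=\{c\}$ and $r_a=q$ has $r_a\ge r_b$, because $b\notin Q$. The map $\mathbf r\mapsto\mathbf r^{ab}$ is a bijection from these vectors to those with $Q=\{c\}$ and $r_b=q$. Moreover, $\psi$ is a nonnegative combination of threshold indicators. Summing (1) therefore gives
$$\mathbb E\big[\mathbf 1[Q=\{c\},\,r_a=q]\,\psi(N_{ac})\big]\ \ge\ \mathbb E\big[\mathbf 1[Q=\{c\},\,r_b=q]\,\psi(N_{bc})\big].$$
Since $u(a)-u(c)>u(b)-u(c)>0$, this case also contributes a nonnegative amount. $\square$

Inequality (1) is preserved under mixtures, so voters may also be unsure of the model or its parameters. The three lemmas give our main positive result.

**Theorem 1.** *For any number of voters and candidates, the one-third runoff is OBIC whenever each voter holds the confident or unconfident belief of a regular noise model, or a mixture of such beliefs. This includes the Mallows, Plackett-Luce, and Thurstone-Mosteller models with arbitrary parameters.*

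## 4 Rules with Lower Thresholds Are Not OBIC

The number one third might seem to be an artifact of allowing only two finalists. We show that it is a barrier for Pareto efficient rules of any form.

**Theorem 2.** *There are absolute constants $C$ and $n_0$ such that the following holds for all $m\ge3$ and $n\ge n_0$. Let $f$ be a Pareto efficient rule that elects every Condorcet winner with at least $n/3-C\sqrt n$ first-place votes. Then $f$ is not OBIC under the confident belief of some regular noise model. For $m=3$, Pareto efficiency can be dropped.*

The proof rests on a formula of Margulis-Russo type. Suppose $m=3$. A noise model is then determined by its distribution $p$ at the ground truth $abc$, which we take to have full support. Let $\mathbb E_p$ denote expectation over $n$ i.i.d. ballots from $p$, and let $n_\rho$ count the ballots equal to $\rho$. Define
$$g=f_a-\mathbf 1[a\text{ is the Condorcet winner}],\qquad S_p=\frac{n_{abc}}{p(abc)}-\frac{n_{acb}}{p(acb)}.$$

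**Lemma 4.** *For every rule $f$ on three candidates,*
$$\frac{d}{dt}\,\mathbb E_{p+t(\mathbf e_{abc}-\mathbf e_{acb})}[g]\,\Big|_{t=0}=\mathbb E_p[gS_p]=\sum_i\mathbb E_p\big[f_a(\boldsymbol\sigma_{-i},abc)-f_a(\boldsymbol\sigma_{-i},acb)\big].\tag{2}$$
*If $f$ is OBIC under the confident belief given by $p$, this quantity is nonnegative.*

*Proof.* The logarithmic derivative of $\prod_ip(\sigma_i)$ in the given direction is $S_p$, which proves the first equality. Writing $S_p$ as a sum over voters gives $\mathbb E_p[gS_p]=\sum_i\mathbb E_p[g(\boldsymbol\sigma_{-i},abc)-g(\boldsymbol\sigma_{-i},acb)]$. Changing $abc$ to $acb$ does not affect whether $a$ is the Condorcet winner, so we may replace $g$ by $f_a$ in this sum. OBIC for a voter with ranking $abc$ makes each term nonnegative. $\square$

Thus OBIC forces $\mathbb E_p[g]$ to weakly increase as probability moves from $acb$ to $abc$. We construct a segment of regular models along which it cannot.

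*Proof of Theorem 2.* Suppose that $f$ is OBIC under the confident beliefs of all regular models.

**Reduction to three candidates.** Fix three candidates, and consider only ballots that list them first, followed by the rest in a fixed order. By Pareto efficiency, $f$ restricts to a rule on three candidates with the same guarantee for Condorcet winners.

A regular model on three candidates extends to $m$ candidates by permuting only the top three of the ground truth. The extension is regular. Indeed, (R1) and (R2) impose a constraint only when $x$ and $y$ are both in the top three, and both sides of (R2) equal one if $z$ is not. Hence the restricted rule inherits the incentive guarantee, and we may assume $m=3$.

**The segment.** Let $R\ge1$ and $C>R$ be constants to be chosen, and put $\delta=R/\sqrt n$. All $o(1)$ terms below are as $n\to\infty$ and are independent of $f$. For $s\in[0,1]$, define $p_s$ by the following table.

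| $\rho$ | $abc$ | $acb$ | $bac$ | $bca$ | $cab$ | $cba$ |
|---|---|---|---|---|---|---|
| $6p_s(\rho)$ | $1+\delta+s\delta$ | $1+\delta-s\delta$ | $1+\delta$ | $1-\delta$ | $1-\delta$ | $1-\delta$ |

Condition (R1) holds because a ranking with more inversions never has a higher probability. For $(x,y)=(a,b)$, condition (R2) follows from
$$\frac{p_s(bac)}{p_s(bca)}=\frac{1+\delta}{1-\delta}\ge1+2\delta\ge\frac{p_s(abc)}{p_s(acb)}.$$
For $y=c$, the left side of (R2) is $1/2$ and the right side is at most $1/2$. So every $p_s$ is regular. Write $\mathbb E_s$ and $\mathbb P_s$ for expectation and probability under $p_s$, and let $S=S_{p_1}/\sqrt n$. Applying Lemma 4 along the segment, and once more at its endpoint, gives
$$\mathbb E_0[g]\le\mathbb E_1[g]\le\mathbb E_1[g(1+S)].\tag{3}$$
This holds however the three candidates are named.

**Exceptional profiles.** Let $\mathcal X$ be the event that two candidates tie head to head or that some candidate has fewer than $n/3-C\sqrt n$ first-place votes. Outside $\mathcal X$, either there is a Condorcet winner and $g=0$, or the majority relation is a cycle and $0\le g\le1$. Everywhere, $|g|\le1$.

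Under $p_0$ and $p_1$, head-to-head ties have probability $o(1)$ by the central limit theorem. Each plurality score has mean at least $n/3-R\sqrt n/3$ and variance at most $n/4$. By Chebyshev's inequality, both $\mathbb P_0[\mathcal X]$ and $\mathbb P_1[\mathcal X]$ are at most $\eta+o(1)$, where $\eta=(C-R)^{-2}$.

**A lower bound at $p_0$.** Let $\mathcal C$ be the event that $M_{ac}$, $M_{cb}$, and $M_{ba}$ are all at least $\sqrt n$. For uniformly random ballots, these margins divided by $\sqrt n$ converge to a centered Gaussian vector with variances $1$ and covariances $-1/3$. This vector is nondegenerate, so the probability of $\mathcal C$ tends to an absolute constant $3\gamma>0$.

Hence some candidate $x$ has $\mathbb E_{\mathrm{unif}}[f_x\mathbf 1_{\mathcal C}]\ge\gamma-o(1)$. Cyclic renaming preserves $\mathcal C$, so we may assume $x=a$. On $\mathcal C$ we have $g=f_a$, and the likelihood ratio of $\mathbb P_0$ to the uniform distribution is
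$$(1-\delta^2)^{n/2}\Big(\frac{1+\delta}{1-\delta}\Big)^{M_{ac}/2}\ge(1-\delta^2)^{n/2}e^{\delta\sqrt n}=e^{-R^2/2+R}-o(1).$$
Since $g\ge0$ outside $\mathcal X$,
$$\mathbb E_0[g]\ge\gamma e^{-R^2/2+R}-\eta-o(1).\tag{4}$$

**An upper bound at $p_1$.** Let $Y=S+12(n_{cba}-n_{abc})/\sqrt n$. There are two possible majority cycles. In the one where $a$ beats $c$,
$$2(n_{cba}-n_{abc})=M_{cb}+M_{ba}>0,$$
so $S<Y$. In the other, $M_{ac}<0$. Thus, on every profile,
$$g(1+S)\le(1+Y)^++|1+S|\,\mathbf 1[M_{ac}<0]+|1+S|\,\mathbf 1_{\mathcal X}.\tag{5}$$

Under $p_1$, the variable $S$ has mean zero and variance $1/p_1(abc)+1/p_1(acb)\le12$, so $\mathbb E_1[(1+S)^2]\le13$. Each of $S$, $Y$, and $M_{ac}/\sqrt n$ is $n^{-1/2}$ times a sum of $n$ i.i.d. bounded terms. The central limit theorem applies to them jointly. Their second moments are bounded, so the expectations of the first two terms in (5) converge to their Gaussian values. Let $G$ be a standard normal variable.

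The mean of $Y$ is $-6R$. In the limit, the ballots $abc$, $acb$, and $cba$ contribute $-6$, $-6$, and $12$ to $\sqrt n\,Y$, and the others contribute zero. The variance of $Y$ therefore tends to $36$, and $Y$ converges in distribution to $6(G-R)$. Using $\mathbb E(G-t)^+\le e^{-t^2/2}/\sqrt{2\pi}$ for $t\ge0$, we get
$$\lim\mathbb E_1(1+Y)^+=6\,\mathbb E\big(G-(R-\tfrac16)\big)^+\le3e^{-R^2/2+R/6}.$$

Next, $M_{ac}/\sqrt n$ converges to $\mathcal N(R,1)$. It is uncorrelated with $S$, since $abc$ and $acb$ both rank $a$ above $c$. The two are therefore independent in the limit, and the second term of (5) has limiting expectation at most $\sqrt{13}\,\Pr[G>R]\le2e^{-R^2/2}$. Bounding the third term by Cauchy-Schwarz, we obtain
$$\mathbb E_1[g(1+S)]\le5e^{-R^2/2+R/6}+\sqrt{13\eta}+o(1).\tag{6}$$

**Conclusion.** Together, (3), (4), and (6) give
$$\gamma e^R\le5e^{R/6}+e^{R^2/2}\big(\eta+\sqrt{13\eta}\big)+o(1).$$
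Choose $R$ so that $\gamma e^R>6e^{R/6}$, and then $C$ so that the middle term on the right is at most $1$. The inequality then fails for all sufficiently large $n$, a contradiction. $\square$

In particular, Theorem 2 excludes Pareto efficient Condorcet-consistent rules. Its proof uses large electorates and models outside the three standard families. For Condorcet-consistent rules and odd $n$, neither is necessary.

**Theorem 3.** *For every $m\ge3$ and every odd $n\ge3$, there is a confident Thurstone-Mosteller belief under which no Pareto efficient Condorcet-consistent rule is OBIC. For $m=3$, Pareto efficiency can be dropped.*

*Proof.* First let $m=3$. Take means $(\lambda,0,-\lambda)$, put $\varepsilon=e^{-\lambda^2/4}$, and let $\lambda\to\infty$ with $n$ fixed. By Gaussian tail estimates, the events $b\succ a$ and $c\succ b$ each have probability $\varepsilon^{1+o(1)}$, and $c\succ a$ has probability $\varepsilon^{4+o(1)}$. Hence $p(abc)\to1$, and $p(acb)$ and $p(bac)$ are both $\varepsilon^{1+o(1)}$. The event that $X_a\in[-1,0)$, $X_b\in[0,1)$, and $X_c\in[1,2]$ shows that $p(cba)\ge\varepsilon^{4+o(1)}$.

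Let $\boldsymbol\sigma^*$ divide the voters as evenly as possible among $acb$, $cba$, and $bac$. Each group has fewer than $n/2$ voters, so the majority relation is a cycle. After a cyclic renaming, $g(\boldsymbol\sigma^*)=f_a(\boldsymbol\sigma^*)\ge1/3$. Since $3n_{cba}\le n+2$, this profile has probability at least $\varepsilon^{n+3n_{cba}+o(1)}\ge\varepsilon^{2n+2+o(1)}$.

As $f$ is Condorcet-consistent and $n$ is odd, $g$ is nonnegative and vanishes except on cycles. We split $\mathbb E_p[gS_p]$ into two parts.

- On profiles with $n_{acb}\ge1$, we have $S_p\le-1/(2p(acb))$ for large $\lambda$. Keeping only $\boldsymbol\sigma^*$, we see that these profiles contribute at most $-\varepsilon^{2n+1+o(1)}$.
- On profiles with $n_{acb}=0$, every ballot that ranks $c$ above $b$ also ranks $c$ above $a$. In a cycle $c$ beats someone, so at least $(n+1)/2$ ballots rank $c$ above $a$. Here $S_p=O(1)$, so these profiles contribute at most $\varepsilon^{2n+2+o(1)}$.

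Thus, for some $\lambda$ and some $\zeta>0$ depending only on $n$, the sum in (2) is at most $-\zeta$. By Lemma 4, $f$ is not OBIC.

For $m>3$, keep these three means and set the $j$th mean to $-j\Lambda$ for $j\ge4$. As $\Lambda\to\infty$, the ballot distribution converges in total variation to the three-candidate model followed by a fixed order of the other candidates. On such ballots, $f$ restricts to a Condorcet-consistent rule on three candidates, as in the proof of Theorem 2. So for $\Lambda$ large enough, independently of $f$, exchanging her second and third choices increases some voter's probability of electing her first choice. $\square$

Next, one might hope to dispense with the threshold and always hold a runoff between the two plurality leaders. With three candidates, this is also instant-runoff voting. Doing so lets a voter help her favorite by promoting a weak opponent into the runoff.

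**Proposition 2.** *With $m=3$, $n=13$, and uniform tie-breaking, the top-two runoff is not OBIC under some confident Thurstone-Mosteller belief.*

Finally, plurality is OBIC under all top-choice correlated beliefs [6], whereas Lemma 3 assumes more. Some further assumption is unavoidable.

**Theorem 4.** *If a unanimous rule is OBIC under all top-choice correlated beliefs, then its outcome depends only on the voters' first choices.*

For odd $n\ge3$, such a rule cannot always elect a Condorcet winner with $(n-1)/2$ first-place votes. To see this, let $(n-1)/2$ ballots begin with $ab$ and $(n-1)/2$ with $ba$. The Condorcet winner then depends on whether the last ballot begins with $ca$ or $cb$. Proposition 2 and Theorem 4 are proved in Appendices C and D.

## 5 Discussion

Under the standard models of correlated beliefs, honest voting does not force us to use plurality. The one-third runoff has the same incentive guarantee in these models and is monotone. Whenever two candidates each exceed a third of the vote, it returns the result they would get if everyone else withdrew. Over the class of regular models, no Pareto efficient rule lowers its threshold by more than $O(\sqrt n)$ votes.

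Several questions remain. Theorems 2 and 3 use confident beliefs, and we do not know the best threshold when all voters are unconfident. Nor do we know whether one third stays optimal when only the three parametric families are considered, since Theorem 3 excludes only full Condorcet consistency there. Finally, the one-third runoff reverts to plurality in a fragmented field, and it can then choose a candidate who loses to every other head to head. It would be interesting to know whether an OBIC rule can avoid this while keeping the one-third guarantee.

# Appendix

## A Proof of Lemma 1

Fix $x\succ_\tau y$ and $z\ne x,y$. If (R1) holds and $E$ is a set of rankings closed under exchanging $x$ and $y$, then
$$p_\tau(E,\ x\succ z)\ge p_\tau(E,\ y\succ z).\tag{7}$$
Indeed, rankings with both $x$ and $y$ above $z$ count on both sides, and the exchange matches those with $x\succ z\succ y$ to those with $y\succ z\succ x$.

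**Mallows.** Exchanging a correctly ordered pair increases the number of inversions, which gives (R1).

Given that $y$ is first, the rest of the ranking follows a Mallows model centered at $\tau$ with $y$ deleted. The same holds for $x$. In each of these two models, rename the surviving member of $\{x,y\}$ as $*$. The two ground truths then differ only in the position of $*$, which is weakly higher when $y$ is deleted. For (R2), it thus suffices to show that moving $*$ down one place in a ground truth $\tau'$, past a candidate $v$, cannot increase the probability of $*\succ z$.

By invariance under renaming, the new probability is $p_{\tau'}(v\succ z)$ if $v\ne z$, and $p_{\tau'}(z\succ *)$ if $v=z$. These are at most $p_{\tau'}(*\succ z)$ by (7) and (R1), respectively.

**Plackett-Luce.** The probability of a ranking is the product of all weights divided by the product of the total weights of its suffixes. If $x\succ_\sigma y$, exchanging $x$ and $y$ weakly increases the weight of every suffix, which gives (R1). Given the first candidate, the rest of the ranking follows a Plackett-Luce model with the same weights. So (R2) reads $w_x/(w_x+w_z)\ge w_y/(w_y+w_z)$, which holds.

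**Thurstone-Mosteller.** Exchanging the values of $X_x$ and $X_y$ multiplies the joint density by
$$L=\exp\big((\mu_x-\mu_y)(X_y-X_x)\big).$$
This is at most one when $X_x>X_y$, which gives (R1).

Let $F$ be the event that $y$ is first, and let $I=\mathbf 1[X_x>X_z]$. The same exchange shows that $p_\tau(x\text{ is first})=\mathbb E[L\mathbf 1_F]$ and $p_\tau(x\text{ is first},\,y\succ z)=\mathbb E[LI\mathbf 1_F]$. Hence (R2) is equivalent to
$$\mathbb E[LI\mid F]\le\mathbb E[L\mid F]\;\mathbb E[I\mid F].\tag{8}$$

We use the continuous FKG inequality [8]. Suppose a density $h$ on $\mathbb R^k$ satisfies $h(d\vee d')h(d\wedge d')\ge h(d)h(d')$ for all $d,d'$, where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Then any two square-integrable nondecreasing functions have nonnegative covariance under $h$.

Consider the differences $D_v=X_v-X_x$ for $v\ne x$. They are jointly Gaussian with covariance matrix $\mathrm{Id}+J$, where $J$ is the all-ones matrix of order $m-1$. The inverse $\mathrm{Id}-J/m$ has negative off-diagonal entries, so their density satisfies the FKG condition. Up to a null set,
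$$F=\{D_y\ge0\text{ and }D_y\ge D_v\text{ for all }v\neq x\}.$$
This set is closed under $\vee$ and $\wedge$, so the density conditioned on $F$ satisfies the FKG condition too. Now $L=e^{(\mu_x-\mu_y)D_y}$ is nondecreasing and $I=\mathbf 1[D_z<0]$ is nonincreasing, which proves (8). $\square$

## B Proof of Lemma 2

Fix $\hat\sigma_i,a,b,c,\mathbf r,t$ as in (1). Let $\Gamma(\tau)$ be the left side of (1) minus the right side when the other ballots are i.i.d. from $p_\tau$. We first show that $\Gamma(\tau)\ge0$ if $a\succ_\tau b$.

By (R1), $a$ is at least as likely as $b$ to be ranked first. Since $r_a\ge r_b$, the multinomial formula gives $\mathbb P[\mathbf r\mid\tau]\ge\mathbb P[\mathbf r^{ab}\mid\tau]$. If the latter is zero, we are done. Otherwise, given scores $\mathbf r$, the count $N_{ac}$ is distributed as
$$r_a+\mathrm{Bin}\big(r_b,\,p_\tau(a\succ c\mid b\text{ is first})\big)+\sum_{d\ne a,b,c}\mathrm{Bin}\big(r_d,\,p_\tau(a\succ c\mid d\text{ is first})\big).$$
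Given scores $\mathbf r^{ab}$, the count $N_{bc}$ is distributed as
$$r_a+\mathrm{Bin}\big(r_b,\,p_\tau(b\succ c\mid a\text{ is first})\big)+\sum_{d\ne a,b,c}\mathrm{Bin}\big(r_d,\,p_\tau(b\succ c\mid d\text{ is first})\big).$$
In each sum the binomials are independent, and those with no trials are omitted. By (R2) and (7), each success probability in the first sum is at least the corresponding one in the second. The first sum therefore stochastically dominates the second, and $\Gamma(\tau)\ge0$.

Exchanging the names $a$ and $b$ shows that $\Gamma(\tau^{ab})=-\Gamma(\tau)$. The difference between the two sides of (1) is consequently
$$\sum_{\tau:\,a\succ_\tau b}\Gamma(\tau)\big(\mathbb P[\tau\mid\hat\sigma_i]-\mathbb P[\tau^{ab}\mid\hat\sigma_i]\big).$$
For the confident belief, the subtracted posterior is zero. For the unconfident belief, it equals $p_\tau(\hat\sigma_i^{ab})$, which is at most $p_\tau(\hat\sigma_i)$ by (R1). In both cases every term is nonnegative. $\square$

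## C Proof of Proposition 2

Give $a,b,c$ the means $(\alpha,0,-\beta)$, and let $\beta\to\infty$ with $\alpha>0$ fixed. Let $\theta$ and $\kappa$ be the probabilities that $b$ and $c$, respectively, are ranked first. Then $\theta$ tends to $\theta_0=\Pr[\mathcal N(0,2)>\alpha]$.

Let $\nu$ be the vector of means minus their average. Integrating over the two gaps between consecutive values gives, for $\{y,z\}=\{a,b\}$ and an absolute constant $K$,
$$p(cyz)=Ke^{-\|\nu\|^2/2}\int_0^\infty\!\!\int_0^\infty e^{s\nu_c-t\nu_z-(s^2+st+t^2)/3}\,ds\,dt\ \sim\ \frac{Ke^{-\|\nu\|^2/2}}{|\nu_c|\,\nu_z}.$$
Here $\nu_c\sim-2\beta/3$, $\nu_a\sim\nu_b\sim\beta/3$, and $\|\nu\|^2/2=(\alpha^2+\alpha\beta+\beta^2)/3$. Hence $p(cba)\sim\kappa/2$ and $\kappa=e^{-\beta^2/3+O(\beta)}$.

We compare the probability that $a$ wins when a voter with ranking $abc$ reports $abc$ or $cab$. Let $\mathbf r$ be the plurality scores of the other twelve ballots. Discard the profiles in which $r_c\ge4$ or at least six of these ballots rank $c$ above $a$. Their probability is $O(\kappa^4+e^{-3\beta^2/2})=o(\kappa^3)$. On the remaining profiles, $a$ beats $c$ under either report, and the report does not affect the contest between $a$ and $b$.

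We first bound the loss from reporting $cab$. If $b$ beats $a$, then $r_b+r_c\ge7$, so $r_b>r_c$. Under the honest report $b$ reaches the runoff and $a$ cannot win, so nothing is lost. If $a$ beats $b$, then $r_a+r_c\ge6$, and $a$ wins unless it is eliminated. Elimination under the report $cab$ requires $r_a\le r_c+1$, which forces $r_c=3$ and $r_b\ge5$. The total loss is thus at most $3^{12}\kappa^3\theta^5$.

For the gain, suppose $\mathbf r=(5,4,3)$ and all three supporters of $c$ report $cba$. Under the honest report, $c$ is eliminated and $b$ wins by seven votes to six. Under $cab$, candidate $b$ is eliminated with probability $1/2$, in which case $a$ wins. The net gain is therefore at least
$$\kappa^3\Big(\tfrac1{16}(1-\theta_0)^5\theta_0^4-3^{12}\theta_0^5-o(1)\Big).$$
This is positive if we take first $\alpha$ and then $\beta$ sufficiently large. $\square$

## D Proof of Theorem 4

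We analyze swaps of adjacent candidates, following Gibbard [5]. Suppose $\sigma$ and $\sigma'$ differ by swapping the adjacent candidates $x$ and $y$. Fix a voter $i$ and a candidate $z\ne x,y$, and let
$$D(\boldsymbol\sigma_{-i})=f_z(\boldsymbol\sigma_{-i},\sigma)-f_z(\boldsymbol\sigma_{-i},\sigma').$$
Let $\nu$ be a distribution over $\boldsymbol\sigma_{-i}$ that satisfies the top-choice correlation inequalities for both $\sigma$ and $\sigma'$. The set $B$ of candidates above $z$ is the same in the two rankings. Applying OBIC in both directions shows that the two reports give $B$ the same winning probability under $\nu$, and likewise $B\cup\{z\}$. Hence $\mathbb E_\nu[D]=0$. This has two consequences.

*(i) $D$ depends only on the other voters' first choices.* The uniform distribution satisfies the inequalities for every ranking. It still does after the mass of one profile is moved to another with the same first choices. So $D$ is equal on these two profiles.

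*(ii) If the swap does not involve the top position, then $D=0$.* Let $a$ be the common top choice. Take i.i.d. ballots with full support, under which $a$ is strictly the most likely first choice. This distribution satisfies the inequalities with $r_a>r_b$ strictly, and those with $r_a=r_b$ are identities. So $\mathbb E_\nu[D]=0$ for all $\nu$ in an open set of distributions, which forces $D=0$.

Now fix a voter $j$ and two rankings $\sigma_j,\sigma_j'$ that have the same top choice $a$ and differ by swapping adjacent candidates $x$ and $y$. By (ii), the swap only transfers probability between $x$ and $y$. Let $T(\boldsymbol\sigma_{-j})$ be the change in $f_x$, so that $-T(\boldsymbol\sigma_{-j})$ is the change in $f_y$.

Suppose another voter $i$ moves $a$ up one place. At least one candidate $z\in\{x,y\}$ is not involved in her swap. By (i), the effect of her swap on $f_z$ is the same whether $j$ reports $\sigma_j$ or $\sigma_j'$. Her swap therefore leaves $T$ unchanged. By repeating such swaps we can put $a$ first on every ballot, where unanimity gives $T=0$.

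Thus no swap below the top position ever changes the outcome, and $f$ depends only on first choices. $\square$
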